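\documentclass[english]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\asp}{\asymp_{\mathbb P}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{\bf A Sharp Threshold for Factor Strength Estimation\\ in Short Matrix Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strength of a factor is an exponent. Estimating it requires only an order of magnitude, so a long series may not be needed. We determine exactly which strengths in a matrix factor model can be estimated from a fixed number $T\ge2$ of periods, when the noise is independent across cells. The $j$-th factor of one mode is seen through the $\lceil j/T\rceil$-th factor of the other mode, and repeating this links it to the leading factors by a chain. For $d\times d$ data, measure in powers of $d$ how far each link lies below the noise level. The strength is estimable if and only if the leading factors lie above the noise and these deficits sum to less than $1/2$. We give the threshold for all polynomial aspect ratios. A ratio of determinants attains it at the rate $1/\log d$, even for factors that lie below the noise by a power of $d$. As a consequence, if each mode has one pervasive factor and $r-1$ factors of strength $\alpha<1/2$, then exactly $\lceil r^{1/n}\rceil$ periods are needed to estimate all strengths, where $n=\lceil 1/(2-4\alpha)\rceil$.
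\end{abstract}

\section{Introduction}

The matrix factor model \citep{WLC19,CF23} describes a series of $d_1\times d_2$ matrices by
\begin{align}\label{eq:model}
X_t=A_1F_tA_2^\top+E_t,\qquad t\in[T]:=\{1,\dots,T\},
\end{align}
with loading matrices $A_k\in\mathbb R^{d_k\times r_k}$, latent factors $F_t\in\mathbb R^{r_1\times r_2}$ and noise $E_t$. The $j$-th factor of mode $k$ has strength $\alpha_{k,j}$ if the squared norm of its loading vector is of order $d_k^{\alpha_{k,j}}$. It is pervasive when $\alpha_{k,j}=1$ and weak otherwise. Strengths govern the accuracy of estimated loadings \citep{LY12}, which is one reason to estimate them.

For vector series, \citet{BKP21} and \citet{UY23} do so by counting nonzero loadings. \citet{CL24} dispense with sparsity and treat model \eqref{eq:model}. They obtain the rate $1/\log d_k$, and observe that the unknown constant in a loading norm rules out a faster one. Their theory assumes that accurate estimators of the loading directions are available, and their Assumption (M5) forces $T\to\infty$.

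The rate $1/\log d_k$, however, asks only that a norm be known up to a bounded factor, and this calls for no averaging over time. We therefore ask: \emph{which strengths can be estimated from a fixed number of periods?} The question matters for annual tables and short rolling windows. It is delicate when there are more factors than periods, since several factors of one mode must then be told apart through the weak factors of the other.

Existing results do not settle it. \citet{FGS22} study weak factors in short vector panels, where the critical strength is $1/2$. \citet{BGS25} give inference on the size of a signal that remains valid near the spectral threshold. Guarantees for estimating the loading spaces of tensors, or the common subspace of several matrices, require the weakest component to be strong enough to be recovered \citep{ZX18,HCYZ20,Ag26}. Sharp results for multi-view spiked models \citep{BR20,YSL26} concern signals of the same order as the noise. Small sample thresholds for Kronecker covariance matrices \citep{DKH21} concern the maximum likelihood estimator in a model without additive noise. To our knowledge, no earlier work finds the threshold for an individual component when components of different polynomial orders lie on both sides of the noise level.

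In this paper we find that threshold. Suppose for the moment that $d_1\asymp d_2\asymp d$ and $T\ge2$. The $j$-th row factor contributes to the sample covariance matrix an eigenvalue of order $d^{e_0}$, where $e_0=\alpha_{1,j}+\alpha_{2,\lceil j/T\rceil}$. The noise contributes order $d$. Continuing with $e_1=\alpha_{2,\lceil j/T\rceil}+\alpha_{1,\lceil j/T^2\rceil}$ and so on, we prove that $\alpha_{1,j}$ is estimable if and only if
\begin{align}\label{eq:balanced}
\alpha_{1,1}+\alpha_{2,1}>1\qquad\text{and}\qquad\sum_{l\ge0}(1-e_l)_+<\frac12 .
\end{align}
Thus an eigenvalue of order $d^{0.51}$ may be measurable under noise of order $d$, while one of order $d^{0.7}$ may not be. The outcome depends on the whole chain of stronger factors.

Several of our tools are borrowed. The estimator removes noise bias by crossing disjoint parts of the data, as in \citet{YA10}. Its form recalls the quotient-difference scheme of \citet{Ru54}. Our normal form for the factors is a version, for several matrices, of the reduction of \citet{GK65}. The lower bound combines iterated Gaussian conditioning, in the spirit of \citet{Bo14}, with the second moment method \citep{IS03}.

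Section \ref{sec:model} states the model and describes the sample eigenvalues. Section \ref{sec:method} presents the estimator and its rate. Section \ref{sec:lower} gives the matching lower bound and the number of periods required. The proofs are in Section \ref{sec:appendix}.

\section{Factor Strengths in Short Matrix Time Series}\label{sec:model}

Throughout, $T,r_1,r_2$ are fixed and $d:=(d_1d_2)^{1/2}\to\infty$. We assume $d_k\asymp d^{\delta_k}$ with $\delta_k>0$, so that $\delta_1+\delta_2=2$, and label the modes so that $d_1\ge d_2$. Put $\bar k=3-k$. For a matrix $M$, put $M^{(1)}=M$ and $M^{(2)}=M^\top$, and let $\|M\|$ be its spectral norm. We write $\xi\asp b$ if both $\xi/b$ and $b/\xi$ are $\Op(1)$. Unless stated otherwise, $T\ge2$.

\begin{itemize}
\item[(S1)] (Factor strengths) {\em $A_k=Q_kD_k^{1/2}$ is nonrandom, $Q_k^\top Q_k=I$, and $D_k=\diag(a_{k,1},\dots,a_{k,r_k})$, where $a_{k,j}\asymp d_k^{\alpha_{k,j}}$ and $1\ge\alpha_{k,1}\ge\dots\ge\alpha_{k,r_k}>0$.}
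\item[(S2)] (Latent factors) {\em The array $F=(F_1,\dots,F_T)$ has a joint Lebesgue density that does not depend on $d$.}
\item[(IC)] (Identifiability) {\em $\tr(D_1)/(r_1d_1)=\tr(D_2)/(r_2d_2)$.}
\end{itemize}

Assumptions (S1) and (IC) are those of \citet{CL24}. Equal strengths are allowed. Assumption (S2) excludes exact algebraic relations among the factors, and needs no moments, stationarity or independence. Condition (IC) implies $\delta_1(1-\alpha_{1,1})=\delta_2(1-\alpha_{2,1})$. We denote by $\cA$ the set of strength vectors that satisfy this equation and the inequalities in (S1).

To see what a short series reveals, note that the first column factor supplies only $T$ vectors in the row loading space, one for each period. These are used up by the $T$ strongest row factors. The next $T$ row factors must be seen through the second column factor, and so on. We therefore put $\pi(j)=\lceil j/T\rceil$, call $(\bar k,\pi(j))$ the \emph{parent} of $(k,j)$, and define
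\begin{align*}
e_{k,j}:=\delta_k\alpha_{k,j}+\delta_{\bar k}\alpha_{\bar k,\pi(j)},\qquad e_*:=e_{1,1}=e_{2,1}.
\end{align*}
If $j>Tr_{\bar k}$ there is no parent, and we set $e_{k,j}=-\infty$. Since $\pi(j)<j$ for $j\ge2$, any estimators $\hat e_{k,j}$ yield estimators of the strengths by the recursion
\begin{align}\label{eq:back}
\hat\alpha_{k,1}=1-\frac{2-\hat e_{k,1}}{2\delta_k},\qquad
\hat\alpha_{k,j}=\frac{\hat e_{k,j}-\delta_{\bar k}\hat\alpha_{\bar k,\pi(j)}}{\delta_k}\quad(j\ge2).
\end{align}
Here $\delta_k$ may be replaced by $\log d_k/\log d$, which differs from it by $O(1/\log d)$.

\begin{proposition}\label{prop:eig}
Assume (S1), (S2) and $\max_t\|E_t\|=\Op(d_1^{1/2})$. For $j\in[r_k]$, let $\hat\lambda_{k,j}$ be the $j$-th largest eigenvalue of $T^{-1}\sum_tX_t^{(k)}X_t^{(k)\top}$. If $e_{k,j}>\delta_1$, then $\hat\lambda_{k,j}\asp d^{e_{k,j}}$. If $e_{k,j}\le\delta_1$ and the noise entries are i.i.d.\ $N(0,1)$, then $\hat\lambda_{k,j}\asp d_1$.
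\end{proposition}

Consider the estimator of \citet{CL24} with principal components as the estimated loading directions. When $e_{k,j}>\delta_1$, it divides $\hat\lambda_{k,j}$ by a quantity of order $d_{\bar k}^{\alpha_{\bar k,1}}$. For fixed $T$, which is outside their assumptions, it therefore converges to
\begin{align*}
\alpha_{k,j}-\frac{\delta_{\bar k}}{\delta_k}\big(\alpha_{\bar k,1}-\alpha_{\bar k,\pi(j)}\big).
\end{align*}
Using $\log\hat\lambda_{k,j}/\log d$ in \eqref{eq:back} removes this bias. When $e_{k,j}<\delta_1$, the order of the eigenvalue reflects only the noise, and another method is needed.

\section{Estimation Method below the Noise Level}\label{sec:method}

We first describe the idea informally. Suppose a unit vector has correlation $p$ with the direction of the parent of $(k,j)$. Multiplying it by $X_t^{(k)}$ produces a signal of size $d^{e_{k,j}/2}p$ in the direction of $(k,j)$, and noise of norm $d_k^{1/2}$. The new correlation is of order $p^+=\min\{1,d^{(e_{k,j}-\delta_k)/2}p\}$. It can be measured even when it tends to zero, because two independent vectors of this kind have inner product $(p^+)^2+\Op(d_k^{-1/2})$.

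To record the exponent of $(p^+)^2d_k^{1/2}$, let $(k_0,j_0)=(k,j)$ and let $(k_{l+1},j_{l+1})$ be the parent of $(k_l,j_l)$. Define the \emph{visibility}
\begin{align}\label{eq:mu}
\mu_{k,j}:=\inf_{n\ge0}\Big\{\frac{\delta_{k_n}}2+\sum_{l=0}^{n-1}(e_{k_l,j_l}-1)\Big\}
=\min\Big\{\frac{\delta_k}{2},\ e_{k,j}-1+\mu_{\bar k,\pi(j)}\Big\},
\end{align}
with $\mu_{k,j}=-\infty$ if $j>Tr_{\bar k}$. It is nonincreasing in $j$ and nondecreasing in $T$. The exponents $e_{k_l,j_l}$ are nondecreasing in $l$ and eventually equal $e_*$. Hence for $\delta_1=\delta_2$ we have $\mu_{k,j}=\frac12-\sum_l(1-e_{k_l,j_l})_+$, as in \eqref{eq:balanced}.

The estimator uses a fresh block of data for each multiplication, and determinants to remove the stronger factors. Fix $\ell\ge3$ with $T^{\ell-1}\ge\max(r_1,r_2)$.

\begin{enumerate}
\item Assign each index of each mode, independently and uniformly at random, to one of $\ell+2$ groups. Let $k(n)=2$ for even $n$ and $k(n)=1$ for odd $n$. Label distinct groups as $\cI_n,\cI_n'$ in mode $k(n)$, for $0\le n\le\ell$, and as $\cI_*$ in mode $1$. For a group $\cI$ of mode $k$ and a group $\cJ$ of mode $\bar k$, let $X_t(\cI,\cJ)$ be $\ell+2$ times the submatrix of $X_t^{(k)}$ with rows $\cI$ and columns $\cJ$.
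\item Let $Z_0$ and $Z_0'$ be the leading left and right singular vectors of $X_1(\cI_*,\cI_0)^\top X_1(\cI_*,\cI_0')$.
\item For a matrix $Z$ with columns $z_m$, let $\cK_{\cI,\cJ}Z$ be the matrix whose column $T(m-1)+t$ is $X_t(\cI,\cJ)z_m$. For $n\in[\ell]$ compute
\begin{align*}
Z_n=\cK_{\cI_n,\cI_{n-1}}Z_{n-1},\qquad Z_n'=\cK_{\cI_n',\cI_{n-1}'}Z_{n-1}',\qquad C_n=Z_n^\top\,\cK_{\cI_n,\cI_{n-1}'}Z_{n-1}'.
\end{align*}
\item Let $\Delta_{n,j}$ be the $j$-th leading principal minor of $C_n$, with $\Delta_{n,0}=1$. Take $n\in\{\ell-1,\ell\}$ with $k(n)=k$, set
\begin{align}\label{eq:est}
\hat e_{k,j}=\frac1{\log d}\,\log\left|\frac{\Delta_{n,j}\,\Delta_{n-1,\pi(j)-1}}{\Delta_{n,j-1}\,\Delta_{n-1,\pi(j)}}\right|,
\end{align}
and apply \eqref{eq:back}. If a minor vanishes, set $\hat e_{k,j}=0$.
\end{enumerate}

The procedure needs only an upper bound on the numbers of factors. Its analysis uses two further assumptions.

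\begin{itemize}
\item[(S3)] (Noise series) {\em The noise is independent of $F$. The series $\{(E_t)_{il}\}_{t\in[T]}$ are independent across cells $(i,l)$. The entries have mean zero and uniformly bounded moments of some order greater than four.}
\item[(S4)] (Leverage) {\em The largest row norm of $Q_k$ tends to zero, for $k=1,2$.}
\end{itemize}

Assumption (S3) allows unknown, unequal variances and arbitrary serial dependence within each cell. It does not allow the cross-sectional dependence permitted in Proposition \ref{prop:eig}. Assumption (S4) holds whenever the loadings are bounded, so it covers both local and non-local weak factors.

\begin{theorem}\label{thm:upper}
Assume (S1)--(S4) and (IC). If $e_*>1$ and $\mu_{k,j}>0$, then the estimator given by \eqref{eq:est} and \eqref{eq:back} satisfies
\begin{align*}
|\hat\alpha_{k,j}-\alpha_{k,j}|=\Op\Big(\frac1{\log d}\Big).
\end{align*}
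\end{theorem}

This is the rate of \citet{CL24}, now with $T$ fixed and without assuming that the loading directions can be estimated. If all strengths exceed $1/2$ and $j\le Tr_{\bar k}$, then every link has exponent above one, and the theorem applies at every aspect ratio.

\section{Sharpness and the Number of Periods}\label{sec:lower}

For $\alpha\in\cA$, let $\mathbb P_\alpha$ be the law of the data in the following model. The factors have a given law satisfying (S2), the noise entries are i.i.d.\ $N(0,1)$, and $Q_1,Q_2$ are uniformly distributed matrices with orthonormal columns. These are all independent, and $a_{k,j}=d^{\delta_k\alpha_{k,j}}$. Multiplying $D_1$ and $D_2$ by reciprocal numbers of order one enforces (IC) without changing this law. We call $\alpha$ \emph{strict} if no two strengths of the same mode are equal, and write $\TV$ for total variation distance.

\begin{theorem}\label{thm:lower}
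Let $\alpha,\alpha'\in\cA$. Then $\TV(\mathbb P_\alpha,\mathbb P_{\alpha'})\to0$ in each of the following cases.
\begin{itemize}
\item[(a)] $T\ge2$, both vectors are strict, they differ only in one coordinate $(k,j)$ with $j\ge2$, and $\mu_{k,j}<0$ for both.
\item[(b)] $e_*<1$ for both vectors.
\item[(c)] $T=1$, both vectors are strict, and they give the same value of $\delta_1\alpha_{1,i}+\delta_2\alpha_{2,i}$ for every $i\le\min(r_1,r_2)$.
\end{itemize}
\end{theorem}

The substance is in (a). There both hypotheses may contain factors that can be detected although their directions cannot be recovered. Revealing those directions would give away too much, and neither hypothesis is close to pure noise.

We say that $\alpha_{k,j}$ is \emph{estimable at} $\alpha\in\cA$ if there are a neighbourhood of $\alpha$ in $\cA$ and a possibly randomized estimator with the following property. The estimator is consistent for the $(k,j)$-th strength along every sequence of models that satisfies (S1)--(S4) and (IC) with a strength vector in that neighbourhood.

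\begin{theorem}\label{thm:iff}
For $T\ge2$, the strength $\alpha_{k,j}$ is estimable at $\alpha$ if and only if $e_*>1$ and $\mu_{k,j}>0$. For $T=1$, no $\alpha_{k,j}$ with $j\ge2$ is estimable at any $\alpha$. The negative statements hold even if the noise is known to be i.i.d.\ $N(0,1)$ and the law of $F$ is known.
\end{theorem}

Since $\mu_{k,j}$ is monotone in $T$, Theorem \ref{thm:iff} gives the exact number of periods that each factor requires. It takes a simple form for one dominant factor accompanied by several weak ones.

\begin{corollary}\label{cor:T}
Let $d_1\asymp d_2$ and $r_1=r_2=r\ge2$. Suppose each mode has one pervasive factor and $r-1$ factors of strength $\alpha_0\in(0,1/2)$. All strengths are estimable at this point if and only if $T\ge r^{1/n}$, where $n=\lceil1/(2-4\alpha_0)\rceil$.
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
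$\alpha_0$ & $n$ & $r=4$ & $r=8$ & $r=16$ & $r=30$\\
\hline
$(0,\,1/4]$ & 1 & 4 & 8 & 16 & 30\\
$(1/4,\,3/8]$ & 2 & 2 & 3 & 4 & 6\\
$(3/8,\,5/12]$ & 3 & 2 & 2 & 3 & 4\\
$(5/12,\,7/16]$ & 4 & 2 & 2 & 2 & 3\\
\hline
\end{tabular}
\caption{The least number of periods in Corollary \ref{cor:T}.}\label{tab:T}
\end{table}

Table \ref{tab:T} lists some values. By Proposition \ref{prop:eig}, the logarithms of the sample eigenvalues need $T\ge r$ in every row. As an example, take $\alpha_0=0.3$, $r=5$ and $T=2$. The third, fourth and fifth factors of each mode all have exponent $0.6$. The third and fourth strengths are estimable, with total deficit $0.4$. The fifth is not, because its parent is also below the noise and its total deficit is $0.8$. These statements are asymptotic in $d$, and we have not studied finite-sample performance.

\section{Appendix}\label{sec:appendix}

For matrices $M_1,\dots,M_T$ of equal size, let $[M_t]$ be the matrix whose column $T(m-1)+t$ is column $m$ of $M_t$. Then $[M_tS]=[M_t](S\otimes I_T)$. Let $\cN$ be the linear space of arrays $N=(N_1,\dots,N_T)$ of $r_1\times r_2$ matrices such that both $[N_t]$ and $[N_t^\top]$ vanish below the main diagonal. Equivalently,
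\begin{align*}
(N_t)_{im}=0\quad\text{whenever}\quad i>T(m-1)+t\ \text{ or }\ m>T(i-1)+t.
\end{align*}
The two sets of constraints are disjoint, since the first forces $i>m$ and the second forces $m>i$. The diagonal entries of $[N_t]$ and $[N_t^\top]$ are unconstrained. We call a random square matrix \emph{regular} if it is upper triangular and both it and its inverse are $\Op(1)$. Identities between random matrices are only required to hold with probability tending to one.

We begin with two lemmas that put the factors in a normal form.

\begin{lemma}\label{lem:tv}
Let $\Omega\subset\mathbb R^q$ be open with null complement, and let $\Phi:\Omega\to\mathbb R^q$ be $C^1$ with nonsingular Jacobian. Let $\Phi_d$ be measurable maps that converge to $\Phi$ in $C^1$ on a neighbourhood of each point of $\Omega$. Suppose the law of $\xi_d$ converges in total variation to that of $\xi$, which has a density. Then the law of $\Phi_d(\xi_d)$ converges in total variation to that of $\Phi(\xi)$, which has a density.
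\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:tv}]
Taking images of measures is linear and does not increase total variation. So we may take $\xi_d=\xi$. By $L^1$ approximation and a partition of unity, we may also assume that the density of $\xi$ is continuous and compactly supported in a small open ball, on which $\Phi$ and eventually $\Phi_d$ are diffeomorphisms. The change of variables formula then gives pointwise convergence of the image densities, and Scheff\'e's lemma applies.
\end{proof}

\begin{lemma}\label{lem:normal}
Let $T\ge1$ and assume (S1) and (S2). There are orthogonal matrices $O_1,O_2$ and an array $N\in\cN$, all functions of $(F,D_1,D_2)$, such that
\begin{align*}
D_1^{1/2}F_tD_2^{1/2}=O_1G_tO_2^\top,\qquad G_t:=D_1^{1/2}N_tD_2^{1/2},
\end{align*}
and the following hold.
\begin{itemize}
\item[(i)] Suppose the ratios $a_{k,i}/a_{k,l}$, $i>l$, converge. Then the law of $N$ converges in total variation to a law with a density on $\cN$. The limit depends only on the law of $F$ and the limiting ratios.
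\item[(ii)] Every unconstrained entry of $N$ is $\asp1$.
\item[(iii)] The leading singular vectors of $G_1$ are the first coordinate vectors, and its singular values satisfy $1-\sigma_2(G_1)/\sigma_1(G_1)\asp1$, where $\sigma_2=0$ if $\min(r_1,r_2)=1$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:normal}]
The ratios are bounded, so by passing to subsequences we may assume that they converge. Then (ii) follows from (i).

For $l<i$, $z\in\mathbb R$ and $\epsilon=a_{1,i}/a_{1,l}$, let $\mathcal R_{li}(z)$ replace rows $f_l$ and $f_i$ of every $F_t$ by
\begin{align*}
\frac{f_l+\epsilon zf_i}{\sqrt{1+\epsilon z^2}}\qquad\text{and}\qquad\frac{f_i-zf_l}{\sqrt{1+\epsilon z^2}} .
\end{align*}
On $D_1^{1/2}F_tD_2^{1/2}$ this is a plane rotation. It is smooth in $(z,\epsilon)$, including at $\epsilon=0$, and its inverse is $\mathcal R_{li}(-z)$. Column operations are defined in the same way. We create the zeros of $\cN$ in stages, using one operation for each zero.

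\emph{Stage 1.} Let $\Lambda_k=D_k/a_{k,1}$. Let $x$ be the leading eigenvector of $F_1\Lambda_2F_1^\top\Lambda_1$, and let $y$ be proportional to $F_1^\top\Lambda_1x$. The leading singular vectors of $\Lambda_1^{1/2}F_1\Lambda_2^{1/2}$ are proportional to $\Lambda_1^{1/2}x$ and $\Lambda_2^{1/2}y$. At the limiting $\Lambda_1,\Lambda_2$, this matrix consists of an upper left block with a density, bordered by zeros. Hence, for $F$ in an open set with null complement, its leading singular value is positive and simple, and $x_1y_1\ne0$. This gives the gap in (iii). It also shows that $x$ and $y$, normalized by $x_1=y_1=1$, are locally smooth in $(F,\Lambda_1,\Lambda_2)$.

For $i=2,\dots,r_1$, apply $\mathcal R_{1i}(z)$ to $F$ and $x$, with $z$ the current value of $x_i/x_1$. This sets $x_i$ to zero and keeps $x_1$ nonzero. Treat the columns and $y$ in the same way. The leading singular vectors become the first coordinate vectors, so the first row and column of $F_1$ now vanish off the corner.

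Consider the map from $F$ to the new array together with the $r_1+r_2-2$ values of $z$. Its domain and target are linear spaces of equal dimension. It is locally smooth in $F$ and the ratios. Undoing the operations gives it a smooth left inverse, also at the limiting ratios, so its Jacobian is nonsingular. By Lemma \ref{lem:tv}, the law of the new array converges in total variation to a law with a density on the subspace defined by the new zeros. If $T=1$, repeating this stage on the lower right submatrices finishes the proof.

\emph{Stage $j\ge2$, for $T\ge2$.} Write $j=T(m-1)+t$ with $t\in[T]$, so that $m=\pi(j)<j$. If $m\le r_2$, apply $\mathcal R_{ji}(z)$ for $j<i\le r_1$, with $z$ the current value of $(F_t)_{im}/(F_t)_{jm}$. This clears column $j$ of $[F_t]$ below the diagonal. Then do the same with rows and columns exchanged.

No earlier zero is destroyed. Indeed, a column cleared at an earlier stage vanishes in both rows $j$ and $i$, and the zeros made by column operations up to stage $j$ lie in rows of index at most $\pi(j)<j$. The same reasoning applies to the column operations. Each operation is smooth off the hyperplane where its pivot vanishes. It trades one coordinate of the array for $z$, and has a smooth left inverse. So Lemma \ref{lem:tv} applies each time, and after finitely many operations we obtain (i). The later stages do not rotate the first coordinate of either mode, so (iii) is preserved.
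\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:eig}]
We have $[G_t^{(k)}]=D_k^{1/2}[N_t^{(k)}]\diag(a_{\bar k,\pi(i)}^{1/2})$, and $[N_t^{(k)}]$ vanishes below the diagonal. So the rows of index greater than $Tr_{\bar k}$ vanish. By Lemma \ref{lem:normal}(ii), the other rows form a matrix $\diag(d^{e_{k,i}/2})R$, where $R=\Op(1)$ has a regular leading square block. Hence $\sigma_j([G_t^{(k)}])\asp d^{e_{k,j}/2}$ for $j\le Tr_{\bar k}$. Weyl's inequality gives the first claim and the upper bound in the second. For Gaussian noise, $\sigma_j([X_t^{(k)}])\ge\sigma_{j+r_k}([E_t^{(k)}])$. The right side is at least of order $d_1^{1/2}$, as one sees from a submatrix with $j+r_k$ columns if $k=1$, or $j+r_k$ rows if $k=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $\mu_{k,j}>0$, then the parent of $(k,j)$ also has positive visibility. For $e_{k,j}\le1$ this follows from the recursion in \eqref{eq:mu}. For $e_{k,j}>1$, all later exponents on the chain exceed one, and it follows from the infimum. In view of \eqref{eq:back}, it therefore suffices to show that the ratio in \eqref{eq:est} is $\asp d^{e_{k,j}}$ whenever $\mu_{k,j}>0$.

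Put
\begin{align*}
p_{k,i}=d^{\mu_{k,i}/2-\delta_k/4},\qquad b_{k,i}=d^{e_{k,i}/2}p_{\bar k,\pi(i)},\qquad g_{k,i}=\max(b_{k,i},d^{\delta_k/2}).
\end{align*}
By \eqref{eq:mu} and $\delta_1+\delta_2=2$, we have $p_{k,i}=b_{k,i}/g_{k,i}$. Also $p_{2,1}=1$, since $e_*>1$ and $\delta_2\le\delta_1$. Write $P_{k,j}=\diag(p_{k,1},\dots,p_{k,j})$.

For a group $\cI$ of mode $k$, let $U_\cI$ be $(\ell+2)^{1/2}$ times the rows $\cI$ of $Q_kO_k$. Then
\begin{align*}
X_t(\cI,\cJ)=U_\cI G_t^{(k)}U_\cJ^\top+E_t(\cI,\cJ),\qquad U_\cI^\top U_\cI=I+\op(1).
\end{align*}
The second relation holds because $\mathbb E\|U_\cI^\top U_\cI-I\|_F^2\le(\ell+2)\sum_i\|q_i\|^4\to0$ by (S4), where the $q_i$ are the rows of $Q_k$. The blocks of data used by the procedure are pairwise disjoint. So their noises are independent, given $F$ and the groups.

Let $Z$ have $j$ columns, and rows indexed by a group $\cI$ of mode $k$. We call $Z$ \emph{graded with scales} $s_1,\dots,s_j$ if $Z=\tilde ZS$, where
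\begin{align*}
S\text{ is upper triangular},\quad S_{ii}\asp s_i,\quad\|\tilde Z\|=\Op(1),\quad U_\cI^\top\tilde Z=(I+\op(1))P_{k,j}.
\end{align*}
Here and below $I$ may be rectangular. We also require that $\tilde Z$ and $S$ depend only on $F$, the groups, and the noise in the blocks used to compute $Z$.

\emph{Step 1: the start.} We use Theorem 1.1 of \citet{Ve11}. It states that if $E$ has $q$ columns and independent centred entries with bounded moments of some order greater than four, and $B$ is a fixed matrix with $m$ rows, then $\mathbb E\|BE\|\lesssim\|B\|(m^{1/2}+q^{1/2})$. Let $E=E_1(\cI_*,\cI_0)$ and $E'=E_1(\cI_*,\cI_0')$. Applied conditionally, this gives $\|E\|=\Op(d_1^{1/2})$, then $\|E^\top E'\|=\Op(d)$, and also $\|U_{\cI_*}^\top E\|+\|U_{\cI_*}^\top E'\|=\Op(d_2^{1/2})$. Since $\|G_1\|^2\asp d^{e_*}$, $e_*>1$ and $d_2\le d$,
\begin{align*}
X_1(\cI_*,\cI_0)^\top X_1(\cI_*,\cI_0')=U_{\cI_0}G_1^\top G_1U_{\cI_0'}^\top+\op(\|G_1\|^2).
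\end{align*}
By Lemma \ref{lem:normal}(iii) and Wedin's perturbation bound, $Z_0$ and $Z_0'$ are within $\op(1)$ of the first columns of $U_{\cI_0}$ and $U_{\cI_0'}$, up to sign. Both are therefore graded with scale $1$.

\emph{Step 2: one multiplication.} Call a positive diagonal matrix \emph{decreasing} if each diagonal entry is at most a constant times the previous one. Let $L$, with or without a subscript, denote a matrix of the form $I+\op(1)$ that vanishes above the diagonal. We need two facts.
\begin{itemize}
\item[(F1)] If $R_0$ is regular and $\Lambda$ is decreasing, then $\big(\binom{R_0}{0}+\op(1)\big)\Lambda=L\Lambda R$ with $R$ regular. To see this, take the LU decomposition $LR_1$ of the first factor and put $R=\Lambda^{-1}R_1\Lambda$.
\item[(F2)] If $\Lambda$ is decreasing and $L$ has $j$ columns, then $\Lambda L=L_1\Lambda_j$, where $\Lambda_j$ is the leading $j\times j$ block of $\Lambda$. This is checked entrywise.
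\end{itemize}

Let $\mu_{k,j}>0$ and $m=\pi(j)$. Let $Z=\tilde ZS$ be graded on a group $\cJ$ of mode $\bar k$ with scales $s_1,\dots,s_m$, and suppose the block $\cI\times\cJ$ was not used to compute $Z$. We claim that the first $j$ columns of $\cK_{\cI,\cJ}Z$ are graded with scales $g_{k,i}s_{\pi(i)}$.

By (F1), after moving a regular factor into $S$, we may assume $U_\cJ^\top\tilde Z=LP_{\bar k,m}$. By Lemma \ref{lem:normal}(ii), the first $j$ columns of $[N_t^{(k)}]$ have the form $\binom{R_0}{0}$ with $R_0$ regular. Applying (F2), then (F1), then (F2) again, the first $j$ columns of $[G_t^{(k)}U_\cJ^\top\tilde Z]$ equal
\begin{align*}
D_k^{1/2}\Big(\tbinom{R_0}{0}+\op(1)\Big)\diag\big(a_{\bar k,\pi(i)}^{1/2}\,p_{\bar k,\pi(i)}\big)_{i\le j}=L_2\diag(b_{k,i})_{i\le j}\,R,
\end{align*}
where $R$ is regular and absorbs the constants in (S1). Let $\tilde Z^+$ be the first $j$ columns of $\cK_{\cI,\cJ}\tilde Z$, multiplied on the right by $R^{-1}\diag(g_{k,i})^{-1}$. Then
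\begin{align}\label{eq:step}
\tilde Z^+=U_\cI L_2P_{k,j}+W,
\end{align}
where $W$ is obtained in the same way from $[E_t(\cI,\cJ)\tilde Z]$.

Condition on everything except the noise in $\cI\times\cJ$. The rows of $W$ are then independent and centred, with second moments uniformly $\Op(d_k^{-1})$. Hence $\|W\|=\Op(1)$, and
\begin{align}\label{eq:W}
V^\top W=\Op(d_k^{-1/2})=\op(p_{k,j}^2)
\end{align}
for any $V=\Op(1)$ that has boundedly many columns and does not depend on that noise. The last equality is the condition $\mu_{k,j}>0$. Taking $V=U_\cI$ gives $U_\cI^\top\tilde Z^+=(I+\op(1))P_{k,j}$. Finally, the first $j$ columns of $\cK_{\cI,\cJ}Z$ equal $\tilde Z^+\diag(g_{k,i})R$ times the leading $j\times j$ block of the upper triangular matrix $S\otimes I_T$. This proves the claim.

\emph{Step 3: the minors.} Define $s_{0,1}=1$ and $s_{n,i}=g_{k(n),i}\,s_{n-1,\pi(i)}$. Let $n\ge1$, $k=k(n)$, $j\le T^n$ and $\mu_{k,j}>0$. By induction, the first $j$ columns of $Z_n$, of $Z_n'$ and of $\cK_{\cI_n,\cI_{n-1}'}Z_{n-1}'$ are graded with scales $s_{n,i}$. Write the first of these as $\tilde ZS$ and the last as $\tilde Z^+S^+$. Since $\tilde Z$ does not depend on the noise in $\cI_n\times\cI_{n-1}'$, \eqref{eq:step} and \eqref{eq:W} give
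\begin{align*}
\tilde Z^\top\tilde Z^+=P_{k,j}(I+\op(1))P_{k,j}.
\end{align*}
Hence $\Delta_{n,j}\asp\prod_{i\le j}(s_{n,i}p_{k,i})^2$. The same formula holds for the other three minors in \eqref{eq:est}. The ratio there is therefore of exact order
\begin{align*}
\Big(\frac{s_{n,j}\,p_{k,j}}{s_{n-1,\pi(j)}\,p_{\bar k,\pi(j)}}\Big)^2=\Big(\frac{b_{k,j}}{p_{\bar k,\pi(j)}}\Big)^2=d^{e_{k,j}}
\end{align*}
in probability, as required.
\end{proof}

For the lower bound we need a class of models that is preserved under conditioning. A \emph{state} is a collection $\theta=(J_t,K_{1,t},K_{2,t},M_t)_{t\in[T]}$ of matrices of bounded dimensions, some of which may be empty. Let $\mathbb Q_\theta$ be the joint law of
\begin{align}\label{eq:state}
\begin{pmatrix}J_t&d_2^{-1/4}K_{2,t}^\top\Xi_2^\top\\[2pt] d_1^{-1/4}\Xi_1K_{1,t}&d^{-1/2}\Xi_1M_t\Xi_2^\top\end{pmatrix}+E_t,\qquad t\in[T],
\end{align}
where all entries of $\Xi_1,\Xi_2,E_1,\dots,E_T$ are i.i.d.\ $N(0,1)$ and $\Xi_k$ has $d_k-O(1)$ rows.

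\begin{lemma}\label{lem:second}
If all $K_{k,t}$ and $M_t$ have norm at most $\gamma=o(1)$, then $\TV(\mathbb Q_\theta,\mathbb Q_{(J,0,0,0)})\to0$, uniformly in $J$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:second}]
The upper left blocks are independent of the rest and have the same law in both models, so we discard them. Condition on $\|\Xi_k\|\le2d_k^{1/2}$ for $k=1,2$, which changes the law by $o(1)$. The second moment of the likelihood ratio against pure noise is $\mathbb E\exp(\zeta)$, where $\zeta$ is the inner product of two independent copies of the signal. Let $\Xi_k^\circ$ be the second copy of $\Xi_k$, and put $V_k=d_k^{-1/2}\Xi_k^\top\Xi_k^\circ$. Then
\begin{align*}
\zeta=\sum_t\Big\{\sum_{k}\tr(K_{k,t}^\top V_kK_{k,t})+\tr(M_t^\top V_1M_tV_2^\top)\Big\}\le C\gamma^2\big(1+\|V_1\|_F^2+\|V_2\|_F^2\big).
\end{align*}
Removing the conditioning on the $\Xi_k^\circ$ costs at most a factor $1+o(1)$. Given $\Xi_1$ and $\Xi_2$, the pair $(V_1,V_2)$ is then a centred Gaussian vector of bounded dimension, with covariance at most $4I$. So the second moment tends to one.
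\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: reductions.} Let $\Xi_k^0$ be a $d_k\times r_k$ standard Gaussian matrix. Its QR decomposition is $d_k^{-1/2}\Xi_k^0=Q_kR_k$, where $Q_k$ is uniform and independent of the upper triangular matrix $R_k=I+\op(1)$. Also $\tilde R_k:=D_k^{-1/2}R_kD_k^{1/2}=I+\op(1)$. Replacing $Q_k$ by $d_k^{-1/2}\Xi_k^0$ thus amounts to replacing $F_t$ by $\tilde R_1F_t\tilde R_2^\top$. By Lemma \ref{lem:tv}, applied conditionally on $\tilde R_1$ and $\tilde R_2$, this changes the law of the data by $o(1)$ in total variation. The Gaussian matrices absorb the rotations of Lemma \ref{lem:normal}. So we may assume
\begin{align}\label{eq:gauss}
X_t=d^{-1/2}\,\Xi_1^0H_t\Xi_2^{0\top}+E_t,\qquad H_t:=d^{-1/2}D_1^{1/2}N_tD_2^{1/2},
\end{align}
with $N$ independent of the Gaussian matrices. If $e_*<1$, then $H_t=\op(1)$, and Lemma \ref{lem:second} proves (b).

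For strict vectors, all ratios in Lemma \ref{lem:normal}(i) tend to zero. So $N$ has the same limit law under $\alpha$ and $\alpha'$. By convexity of total variation and dominated convergence, it suffices to compare the two models \eqref{eq:gauss} for one arbitrary fixed $N\in\cN$. From now on, primes mark quantities under $\alpha'$. In case (c), $N_1$ is diagonal and $H_1=H_1'$, which proves (c).

It remains to prove (a) when $e_*\ge1$. The argument does not use $d_1\ge d_2$, so let $k=1$. Assume $\alpha_{1,j}'<\alpha_{1,j}$. Then $H_t$ and $H_t'$ differ only in row $j$, and $|H_t'|\le|H_t|$ entrywise. Rows of index greater than $Tr_2$ and columns of index greater than $Tr_1$ vanish, and we delete them. If row $j$ is among these, there is nothing to prove.

\emph{Step 2: weights.} Define $\mu^\varepsilon$ by \eqref{eq:mu} at $\alpha$, with every exponent $e$ replaced by $e+2\varepsilon$. These numbers are finite. Fix $\varepsilon>0$ so small that $\mu_{1,j}^\varepsilon\le-2\varepsilon$ and $4\varepsilon\le\min(\delta_1,\delta_2)$. Put
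\begin{align*}
\rho=d^{-\varepsilon},\qquad w_{k,i}=\max\big(d^{\mu_{k,i}^\varepsilon/2},\rho\big).
\end{align*}
Then $w_{1,j}=\rho$ and $d_k^{-1/4}\lesssim w_{k,i}\lesssim d_k^{1/4}$. Call $(k,i)$ \emph{hidden} if $\mu^\varepsilon_{k,i}<\delta_k/2$. The factor $(1,j)$ is hidden, and a factor that is not hidden has $w_{k,i}\asymp d_k^{1/4}$. We claim that
\begin{align}\label{eq:key}
|(H_t^{(k)})_{im}|\,w_{\bar k,m}\lesssim\rho\,w_{k,i}\qquad\text{for every hidden }(k,i)\text{ and every }m.
\end{align}
Indeed, a nonzero entry has $m\ge\pi(i)$. Monotonicity and the recursion in \eqref{eq:mu} give
\begin{align}\label{eq:key0}
(H_t^{(k)})_{im}^2\,d^{\mu^\varepsilon_{\bar k,m}}\lesssim d^{e_{k,i}-1+\mu^\varepsilon_{\bar k,\pi(i)}}=\rho^2d^{\mu^\varepsilon_{k,i}}.
\end{align}
This implies \eqref{eq:key} unless $w_{\bar k,m}=\rho$. In that case $(\bar k,m)$ is hidden too. Multiplying \eqref{eq:key0} by its counterpart for $(\bar k,m)$ shows that the entry is $O(\rho)$, and \eqref{eq:key} follows from $w_{\bar k,m}\le w_{k,i}$.

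We now consider pairs $(x,x')$ of vectors and pairs $(M,M')$ of matrices, one member for each hypothesis. Each index runs over the hidden factors of one mode, and we omit the mode from the weights. Define
\begin{align*}
\|x\|_w&=\max_i\Big\{\frac{|x_i|+|x_i'|}{w_i}+\frac{w_i|x_i-x_i'|}{\rho^2}\Big\},\\
\|M\|_w&=\max_{i,l}\Big\{\big(|M_{il}|+|M_{il}'|\big)\max\Big(\frac{w_i}{w_l},\frac{w_l}{w_i}\Big)+\frac{w_iw_l|M_{il}-M_{il}'|}{\rho^2}\Big\}.
\end{align*}
Operations on pairs act on each member. Applying $uv-u'v'=(u-u')v+u'(v-v')$ to each product of entries gives
\begin{align}
\|Mx\|_w&\lesssim\|M\|_w\|x\|_w,&\|M\tilde M\|_w&\lesssim\|M\|_w\|\tilde M\|_w,\label{eq:alg1}\\
|x^\top y-x'^\top y'|&\lesssim\rho^2\|x\|_w\|y\|_w,&\|xy^\top\|_w&\lesssim d_k^{1/2}\|x\|_w\|y\|_w.\label{eq:alg2}
\end{align}
In \eqref{eq:alg2} both vectors belong to mode $k$, and the last bound uses $w_{k,i}^2\lesssim d_k^{1/2}$.

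Call a random pair of states $(\theta,\theta')$ \emph{close} if $J_t-J_t'=\Op(\rho^2)$ for every $t$, and every $M_t$ and every column of every $K_{k,t}$ has $w$-norm $\Op(\rho)$.

\emph{Step 3: the initial states.} Let $c_k$ be the number of factors of mode $k$ that are not hidden. Condition on the corresponding columns of $\Xi_k^0$, and rotate $\mathbb R^{d_k}$ so that they are supported on the first $c_k$ coordinates. The hidden columns and the noise remain standard Gaussian. Condition also on the first $c_k$ rows of the rotated matrix, and write them as $d_k^{1/4}B_k^\top$. Row $i$ of $B_k$ is $\Op(d_k^{-1/4})$ if $(k,i)$ is hidden, and $\Op(d_k^{1/4})$ otherwise. In both cases it is $\Op(w_{k,i})$.

The rotated data have the form \eqref{eq:state}. Here $J_t=B_1^\top H_tB_2$, the matrix $K_{k,t}$ consists of the hidden rows of $H_t^{(k)}B_{\bar k}$, and $M_t$ consists of the hidden rows and columns of $H_t$. The variables we conditioned on have the same law under both hypotheses. So the distance to be bounded is at most $\mathbb E\TV(\mathbb Q_\theta,\mathbb Q_{\theta'})$.

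This pair is close. The bounds on the sizes of the entries follow from \eqref{eq:key}. The differences come only from row $j$ of $H_t$, where \eqref{eq:key} gives $|(H_t-H_t')_{jm}|\lesssim\rho^2/w_{2,m}$. Since $w_{1,j}=\rho$, the difference is $\Op(\rho^3)$ in $J_t$ and $\Op(\rho^3/w_{k,i})$ in row $i$ of $K_{k,t}$. In entry $(i,m)$ of $M_t$ it is $O(\rho^3/(w_{1,i}w_{2,m}))$.

\emph{Step 4: removing the border.} Let $(\theta,\theta')$ be any close pair, and put $K_k=[K_{k,t}]$. The \emph{border} of \eqref{eq:state} is everything outside the lower right blocks. It has three independent parts. One consists of the $J_t$ plus noise. The other two are the matrices
\begin{align*}
Y_k=d_k^{-1/4}\Xi_kK_k+\text{noise},\qquad k=1,2,
\end{align*}
whose rows are i.i.d.\ $N(0,\Sigma_k)$ with $\Sigma_k=I+d_k^{-1/2}K_k^\top K_k$. By \eqref{eq:alg2}, $\Sigma_k-\Sigma_k'=\Op(\rho^2d_k^{-1/2})$. Since $\Sigma_k,\Sigma_k'\succeq I$, the Kullback--Leibler divergence between the two laws of the border is at most
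\begin{align*}
\frac12\sum_t\|J_t-J_t'\|_F^2+\frac12\sum_kd_k\|\Sigma_k-\Sigma_k'\|_F^2=\op(1).
\end{align*}
By Pinsker's inequality, up to an error $o(1)$ it remains to compare the two conditional laws of the lower right blocks at a common value of the border. We draw that value from the first hypothesis.

Put $S_k=(I+d_k^{-1/2}K_kK_k^\top)^{-1/2}$. Gaussian conditioning gives
\begin{align*}
\Xi_k=d_k^{-1/4}Y_kK_k^\top S_k^2+\tilde\Xi_kS_k,
\end{align*}
where $\tilde\Xi_1$ and $\tilde\Xi_2$ are standard Gaussian, and independent of each other, of the border and of the remaining noise. Let $q_k$ be the number of columns of $Y_k$. Apply a rotation, depending only on $Y_k$, that makes $Y_k$ vanish below its first $q_k$ rows, and call those rows $\bar Y_k$. Condition also on the first $q_k$ rows $\Gamma_k$ of the rotated $\tilde\Xi_k$. These are standard Gaussian under both hypotheses, so we give them a common value. The first $q_k$ rows of the rotated $\Xi_k$ are now $d_k^{1/4}B_k^\top$, where
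\begin{align}\label{eq:B}
B_k=S_k^2K_k\big(d_k^{-1/2}\bar Y_k^\top\big)+S_k\big(d_k^{-1/4}\Gamma_k^\top\big).
\end{align}
Its other rows form a standard Gaussian matrix times $S_k$. Hence the rotated lower right blocks again have the form \eqref{eq:state}, with the state $\theta^+$ given by
\begin{align}\label{eq:update}
J_t^+=B_1^\top M_tB_2,\qquad K_{k,t}^+=S_kM_t^{(k)}B_{\bar k},\qquad M_t^+=S_1M_tS_2.
\end{align}
We have shown that
\begin{align}\label{eq:iterate}
\mathbb E\TV(\mathbb Q_\theta,\mathbb Q_{\theta'})\le\mathbb E\TV(\mathbb Q_{\theta^+},\mathbb Q_{\theta'^+})+o(1).
\end{align}

The new pair is close. Indeed, \eqref{eq:alg2} gives $\|d_k^{-1/2}K_kK_k^\top\|_w=\Op(\rho^2)$. The binomial series and \eqref{eq:alg1} then give $\|S_k\|_w=\Op(1)$. The matrices $d_k^{-1/2}\bar Y_k$ and $\Gamma_k$ are $\Op(1)$ and common to both hypotheses. Since $d_k^{-1/4}\lesssim w_{k,i}$, every column of $B_k$ has $w$-norm $\Op(1)$. Closeness now follows from \eqref{eq:update}, \eqref{eq:alg1} and \eqref{eq:alg2}.

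\emph{Step 5: termination.} Let $\kappa$ be the largest spectral norm of the matrices $K_{k,t}$ and $K_{k,t}'$. Initially $\kappa=\Op(d^{1/2})$, because the weights are $O(d^{1/2})$. A close pair has $\|M_t\|+\|M_t'\|=\Op(\rho)$, and always $\|S_k\|\le1$. So \eqref{eq:B} and \eqref{eq:update} give $\kappa^+=\Op(\rho)(\kappa+1)$.

Apply Step 4 exactly $\lceil1/\varepsilon\rceil$ times. This number does not depend on $d$, so the dimensions of the states stay bounded and the errors in \eqref{eq:iterate} sum to $o(1)$. In the final pair, all $K_{k,t}$ and $M_t$ are $\op(1)$ under both hypotheses, and $J_t-J_t'=\op(1)$. By Lemma \ref{lem:second}, the distance between the two final laws is $\op(1)$. This proves (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Let $T\ge2$. On the set where $e_*>1$, the infimum in \eqref{eq:mu} can be restricted to a fixed finite range of $n$. So the set where $e_*>1$ and $\mu_{k,j}>0$ is open in $\cA$, and Theorem \ref{thm:upper} gives sufficiency.

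For necessity, note that a uniform $Q_k$ has all row norms at most $d_k^{-1/4}$ with probability tending to one. An estimator that is consistent along every sequence of such loadings is uniformly consistent over them, and hence consistent under the corresponding law $\mathbb P_\alpha$. It therefore suffices to find, in every neighbourhood of $\alpha$, two vectors that differ in coordinate $(k,j)$ and are covered by Theorem \ref{thm:lower}.

For small $\eta>0$, define $\alpha^\eta$ by subtracting $i\eta/\delta_h$ from each $\alpha_{h,i}$. This vector lies in $\cA$ and is strict. If $e_*\le1$, apply (b) to $\alpha^\eta$ and $\alpha^{2\eta}$. If $e_*>1$ and $\mu_{k,j}\le0$, then $j\ge2$. Either $j>Tr_{\bar k}$, or the infimum in \eqref{eq:mu} is attained at some $n\ge1$. In both cases $\mu_{k,j}<0$ at $\alpha^\eta$. Lower coordinate $(k,j)$ slightly further and apply (a).

If $T=1$ and $j\ge2$, start from $\alpha^\eta$ and lower $\delta_k\alpha_{k,j}$ slightly. If $j\le r_{\bar k}$, raise $\delta_{\bar k}\alpha_{\bar k,j}$ by the same amount. Then apply (c).
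\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:T}]
For $T=1$, both sides of the equivalence fail. Let $T\ge2$. Here $e_*=2$, so by monotonicity it suffices to consider $j=r$. Its chain has $j_l=\lceil r/T^l\rceil$, which first equals one at $l=h:=\lceil\log_Tr\rceil$. The first $h-1$ exponents equal $2\alpha_0$, and the others exceed one. Hence
\begin{align*}
\mu_{k,r}=\tfrac12-(h-1)(1-2\alpha_0).
\end{align*}
This is positive if and only if $h-1<1/(2-4\alpha_0)$. That condition is equivalent to $h\le n$, and so to $T^n\ge r$.
\end{proof}

\end{document}
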